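# A short proof of the existence of Bayes covariant combining methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that combines pairwise classifiers into a multi-class posterior is Bayes covariant if it commutes with changes of the class priors. For pairwise probabilities strictly between 0 and 1, Šuch and Barreda proved that such a method exists for every number of classes $K\ge3$, and that it is unique for $K=3$ under a symmetry condition. We prove both statements in a few lines. A single column of the matrix of pairwise odds already gives a Bayes covariant method. The geometric mean of all the columns, a classical estimator, gives a symmetric one, which is exactly the method of Šuch and Barreda. The proofs use no geometry or linear algebra, and no system of equations is solved.

*Keywords:* Multi-class classification; Bradley–Terry model; Bayes covariance; Combining binary classifiers; Geometric mean

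## 1. Introduction

Many classification tasks involve more than two classes, while some of the most useful classifiers are binary. A standard remedy is to train one classifier for each pair of classes and merge their outputs into a single posterior distribution. Several rules for doing so have been proposed [1–4].

The class priors may change after training. One can then correct either the binary outputs or the merged posterior by Bayes' theorem. Šuch and Barreda [5] call a rule *Bayes covariant* if the two corrections always agree. Their main result has two parts: there is exactly one 3-symmetric Bayes covariant rule for three classes [5, Theorem 1], and there is a Bayes covariant rule for every $K\ge3$ [5, Theorem 2]. For the first part they solve a system of equations for the priors. For the second they linearize a group action, find a basis of a tangent space, and solve the normal equations of an orthogonal projection. The later account [6] also presents the rule as a projection.

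Our proof rests on one observation: *under a change of priors, every column of the matrix of pairwise odds transforms like a posterior distribution.* This gives existence at once. Multiplying the columns together gives a symmetric rule, and the same identity gives uniqueness for three classes.

The ingredients are not new. Recovering a posterior from one column is used in [4] and recorded in [6]. The geometric mean is a standard estimator for reciprocal matrices, known to solve a logarithmic least squares problem [7] and to have several axiomatic characterizations [8,9]. The closest work is that of Tran [10], who shows, in the language of ranking, that this estimator and two eigenvector estimators respect rescaling, and uses this to compare them. Csató [11] studies the same property as "invariance to row multiplication". That geometric averaging commutes with Bayes' rule is also familiar from opinion pooling [12]. Our contribution is to reduce the two theorems of [5] to these elementary ideas. No cited result is needed in the proofs.

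## 2. Pairwise classifiers and their odds

Let $r_{ij}$ be the probability assigned to class $i$ by the classifier for the pair $\{i,j\}$. As in [5], the matrix $\mathbf R=(r_{ij})_{i\ne j}$ is *feasible* if $0<r_{ij}<1$ and $r_{ij}+r_{ji}=1$. A *combining method* $M$ maps feasible matrices to probability distributions on the $K$ classes. We write $\mathbf x\propto\mathbf y$ if $\mathbf x$ is a positive multiple of $\mathbf y$. Products and reciprocals of vectors are taken coordinatewise.

A feasible matrix is determined by its *odds*

$$a_{ij}=\frac{r_{ij}}{r_{ji}}\quad(i\neq j),\qquad a_{ii}=1. \tag{1}$$

These can be any positive numbers with $a_{ij}a_{ji}=1$. The Bradley–Terry equations $r_{ij}=p_i/(p_i+p_j)$ of [13] become $a_{ij}=p_i/p_j$.

A combining method is called

- *regular* if it returns $\mathbf p$ whenever a positive distribution $\mathbf p$ solves the Bradley–Terry equations;
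- *symmetric* if relabelling the classes relabels its output in the same way;
- *3-symmetric*, for $K=3$, if it returns $(\frac13,\frac13,\frac13)$ whenever $r_{12}=r_{23}=r_{31}$.

A symmetric method for three classes is 3-symmetric, because a cyclic relabelling fixes any matrix with $r_{12}=r_{23}=r_{31}$.

## 3. Bayes covariance

Suppose that the prior of each class $i$ is multiplied by $q_i>0$. Bayes' theorem replaces $\mathbf R$ by the matrix $\mathbf R^{\mathbf q}$ with entries $q_ir_{ij}/(q_ir_{ij}+q_jr_{ji})$. Its odds are

$$a^{\mathbf q}_{ij}=\frac{q_i\,a_{ij}}{q_j}. \tag{2}$$

The method $M$ is *Bayes covariant* if

$$M(\mathbf R^{\mathbf q})\propto\mathbf q\,M(\mathbf R)\qquad\text{for all feasible }\mathbf R\text{ and all }\mathbf q>0. \tag{3}$$

For a fixed column $j$, the denominator in (2) does not depend on $i$, so (2) already has the form (3). To treat all columns alike, define $\mathbf g(\mathbf R)$ and a combining method $G$ by

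$$g_i(\mathbf R)=(a_{i1}a_{i2}\cdots a_{iK})^{1/K},\qquad G(\mathbf R)\propto\mathbf g(\mathbf R). \tag{4}$$

Multiplying (2) over $j$ and taking $K$th roots gives

$$\mathbf g(\mathbf R^{\mathbf q})=\frac{\mathbf q\,\mathbf g(\mathbf R)}{(q_1\cdots q_K)^{1/K}}. \tag{5}$$

Hence $G$ is Bayes covariant.

Write $\mathbf g=\mathbf g(\mathbf R)$. Since $a_{ij}a_{ji}=1$, we have $g_1\cdots g_K=1$. Taking $\mathbf q=1/\mathbf g$ in (5) therefore shows that the odds $c_{ij}$ of $\mathbf C=\mathbf R^{1/\mathbf g}$ satisfy

$$c_{i1}c_{i2}\cdots c_{iK}=1\qquad\text{for every }i. \tag{6}$$

## 4. The case of three classes

**Theorem 1.** *For $K=3$ there is exactly one 3-symmetric Bayes covariant combining method, namely $G$.*

**Proof.** The method $G$ is Bayes covariant by (5). If $a_{12}=a_{23}=a_{31}=t$, then each row of odds consists of $1$, $t$ and $1/t$, so $G$ is 3-symmetric.

Let $M$ be any method with both properties, and let $\mathbf R$ be feasible. The first two equations in (6) are $c_{12}c_{13}=1$ and $c_{21}c_{23}=1$. They say that $c_{31}=c_{12}=c_{23}$. Thus $M(\mathbf C)$ is uniform, and (3) gives

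$$M(\mathbf R)=M(\mathbf C^{\mathbf g})\propto\mathbf g. \qquad\square$$

## 5. An arbitrary number of classes

**Theorem 2.** *For every $K\ge3$ there is a Bayes covariant combining method. It can be chosen regular and symmetric: $G$ has all three properties.*

**Proof.** For the first assertion, take $M(\mathbf R)\propto(a_{11},a_{21},\dots,a_{K1})$. Equation (2) with $j=1$ gives (3).

The method $G$ is Bayes covariant by (5). It is regular because $a_{ij}=p_i/p_j$ implies $\mathbf g=\mathbf p/(p_1\cdots p_K)^{1/K}$. It is symmetric because relabelling the classes only permutes the products in (4) and the order of their factors. $\square$

This completes the proof of both parts of the main result of [5].

## 6. Comparison with earlier methods

We first check that $G$ is the very method constructed in [5]. That method forms the vector with coordinates $s_{ij}=\log(1/r_{ij}-1)$, $i<j$. It projects this vector orthogonally onto the subspace of vectors $(u_j-u_i)_{i<j}$ and returns the distribution proportional to $(e^{u_1},\dots,e^{u_K})$. The projection determines $\mathbf u$ up to an additive constant, which does not affect the result.

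The next statement is the classical least squares property of the geometric mean [7]. We include its proof for completeness.

**Proposition 3.** *For every $K\ge3$, the method of Šuch and Barreda equals $G$.*

**Proof.** Put $u_i=\log g_i$. Since $s_{ij}=-\log a_{ij}$, the residual $s_{ij}-(u_j-u_i)$ equals $-\log c_{ij}$. For any $\mathbf v\in\mathbb R^K$, the relations $c_{ij}c_{ji}=1$ and (6) give

$$\sum_{i<j}(-\log c_{ij})(v_j-v_i)=\sum_i v_i\sum_j\log c_{ij}=0.$$

The residual is thus orthogonal to the subspace, and the method returns the distribution proportional to $\mathbf g$. $\square$

Another Bayes covariant method is the normalized principal eigenvector of the odds matrix [10,11]. It gives an alternative proof of existence, but one that needs the Perron–Frobenius theorem. This method is symmetric, so Theorem 1 recovers the known fact that it agrees with the geometric mean for three classes [7]. For more classes the two can differ [10], so uniqueness fails. One step of the power iteration is enough to see this.

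**Proposition 4.** *For every $K\ge4$ there is a regular, symmetric, Bayes covariant combining method other than $G$.*

**Proof.** Let $H(\mathbf R)\propto\mathbf h$, where $h_i=\sum_j a_{ij}g_j$. This method is symmetric. It is regular because $a_{ij}=p_i/p_j$ implies $h_i=p_i\sum_j g_j/p_j$. By (2) and (5), a change of priors multiplies $h_i$ by $q_i/(q_1\cdots q_K)^{1/K}$, so $H$ is Bayes covariant.

Now take $a_{12}=a_{23}=a_{31}=2$, with odds $1$ for all other pairs of classes. Then every $g_i$ equals $1$, whereas $h_1=K+\frac12$ and $h_4=K$. Hence $H\ne G$. $\square$

## 7. Practical considerations

By Proposition 3, the method of [5] can be computed without any matrix operations:

$$\hat p_i\propto\exp\Bigl(\frac1K\sum_{j\ne i}\log\frac{r_{ij}}{r_{ji}}\Bigr). \tag{7}$$

The formula also shows how the method reacts to extreme inputs. In the example of [5, Table 1] one has $a_{12}=1$, $a_{13}=9999$ and $a_{23}=999$. Although classes 1 and 2 tie, (4) gives $\hat p_1/\hat p_2=(9999/999)^{1/3}\approx2.155$, in agreement with the values reported there.

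## 8. Conclusion

The existence of Bayes covariant combining methods follows from the way one column of odds responds to a change of priors. The geometric mean of the columns gives the method of Šuch and Barreda for every $K\ge3$. Its scaling identity (5) also proves uniqueness for three classes under 3-symmetry. For four or more classes, Bayes covariance does not single out one method, even together with regularity and full symmetry.
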